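# Learning Graphical Models on Minor-Closed Families: Small Feedback Sets Are Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum likelihood tree can be computed exactly, and Liu and Willsky showed that the same is true of Gaussian graphical models (GGMs) with a feedback vertex set (FVS) of bounded size. We prove that, among minor-closed graph families, this is nearly as far as exact learning can go. Call a set of nodes a *weak FVS* if its removal leaves no cycles other than triangles. Every minor-closed family, except the family of all graphs, falls into one of two cases: 1) Its members have weak FVSs of bounded size. Then it lies inside a family of the same kind over which the maximum likelihood model can be computed exactly in polynomial time. 2) They do not. Then maximum likelihood learning over the family is NP-hard, even if the empirical covariance has all its eigenvalues in $[1/2,3/2]$ and an inverse polynomial error is allowed. The family need not be chordal or closed under disjoint unions, and both statements also hold for binary data. Consequently, unless P = NP, efficient exact learning over such a family implies efficient exact inference.

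## 1 Introduction

To fit a graphical model to data, one usually fixes a family of graphs and seeks the member with the largest likelihood. A richer family fits better but may be harder to search. For forests, the Chow-Liu algorithm solves the problem exactly [1]. For paths [3] and for graphs of tree-width two [4], it is NP-hard.

Liu and Willsky [2] found a tractable family beyond forests. If removing $k$ nodes breaks every cycle, one can enumerate these nodes, condition on them, and run the Chow-Liu algorithm on the rest. The resulting models have many cycles and unbounded degrees, yet they are learned exactly in polynomial time for fixed $k$. Is this one of many ways to extend trees, or is a small set of feedback nodes forced on us?

In this paper, we answer this question for *minor-closed* families. These are closed under deleting a node, deleting an edge, and contracting an edge. In a graphical model, the three operations correspond to conditioning on a variable, dropping an interaction, and tying two interacting variables together. Examples include forests, planar graphs, graphs of bounded tree-width, and graphs with bounded FVSs.

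We show that feedback nodes are forced, with one qualification: they need not break triangles. Let $\mathcal W_k$ be the family of graphs in which at most $k$ nodes meet all cycles of length four or more. Each $\mathcal W_k$ can be learned exactly in polynomial time. Our main result is the converse. Unless P = NP, *every* minor-closed family that can be learned in polynomial time is contained in some $\mathcal W_k$ or is the family of all graphs.

**Related Work.** Earlier hardness results for structure learning concern particular families [3, 4]. For Bayesian networks with arbitrary local scores, the authors of [5] and [6] give polynomial algorithms when the moral graph is within $k$ node deletions of an edgeless graph or a matching, respectively. In [6], maximum degree two and bounded component size are shown to be hard. The closest precedent for a general converse concerns inference: under complexity and grid-minor hypotheses, bounded tree-width is necessary for tractability [7].

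Hardness of edge deletion is known for many graph properties [8], including those determined by 3-connected components [9]. Recent work treats a forbidden subgraph [10] and bounded density [11]. Our theorem has no direct analogue for edge deletion, since it is false for objectives that are additive over edges (Section 5).

We use several existing ideas. The connection between triangular cacti and matroid parity is due to Lovász [12], and its weighted form is used in [13]. Our algorithm combines it with [2] and [14]. Encoding weights as a small perturbation of a product distribution follows Srebro [4]. The packing gadget in Lemma 5 is adapted from Kirkpatrick and Hell [15].

## 2 Preliminaries

Graphs are finite and simple, and families are closed under isomorphism. A family is *proper* if it omits some graph. We write $P_3$ for the path on three nodes, $C_r$ for the cycle on $r$ nodes, and $tH$ for $t$ disjoint copies of $H$. We set $\omega H=\{tH:t\ge1\}$. Disjoint always means node-disjoint.

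We consider two kinds of data on a set $V$ of $n$ nodes.

- **Gaussian.** The input is a rational matrix $\hat\Sigma\succ0$, and $\hat p=\mathcal N(0,\hat\Sigma)$. The models on a graph $G$ are the distributions $\mathcal N(0,J^{-1})$ with $J_{ij}=0$ for every non-edge $ij$.
- **Binary.** The input is a list of samples in $\{\pm1\}^n$, with empirical distribution $\hat p$. The models on $G$ are the distributions that factor over its cliques.

In both cases let
$$d(G)=\inf_{q\text{ a model on }G}D_{\rm KL}(\hat p\,\|\,q).$$
*Learning* a family $\mathcal C$ means finding a graph $G\in\mathcal C$ on $V$ that minimizes $d(G)$. This is the maximum likelihood (ML) structure. The family is fixed and is not part of the input.

We rely on three published results.

**Fact 1** (graph minor theorem [16]). There is no infinite strictly decreasing sequence of minor-closed families.

**Fact 2** (Erdős-Pósa property [17]). For all $r\ge3$ and $t\ge1$ there is a number $f(r,t)$ such that every graph without $t$ disjoint cycles of length at least $r$ has a set of at most $f(r,t)$ nodes meeting all such cycles.

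**Fact 3** (weighted linear matroid parity [14]). Given pairs of vectors over $\mathrm{GF}(2)$ with integer weights, a maximum-weight set of pairs whose vectors are jointly linearly independent can be found in deterministic polynomial time.

## 3 Graphical Models with Small Weak FVSs

A graph has no cycle of length four or more exactly when each of its blocks is a node, an edge, or a triangle. We call such a graph a *triangular cactus*; it need not be connected. A set $F$ is a *weak FVS* of $G$ if $G-F$ is a triangular cactus.

Let $\mathcal F_k$ be the family of graphs with an FVS of size at most $k$, and let $\mathcal W_k$ be the family of graphs with a weak FVS of size at most $k$. Both are proper and minor-closed, and $\mathcal F_k\subseteq\mathcal W_k$. No $\mathcal F_k$ contains $\mathcal W_0$, because $\mathcal W_0$ contains $\omega C_3$.

Inference in these models is efficient. We can eliminate the nodes of $G-F$ from the leaf blocks inward, and each has at most $k+2$ neighbors when it is eliminated. Hence the tree-width is at most $k+2$. For a GGM with a known weak FVS of size $k\ge1$, the means, variances, and partition function can therefore be computed with complexity $\mathcal O(k^2n)$, as for an ordinary FVS.

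## 4 Learning over Minor-Closed Families

### 4.1 When the Weak FVSs Have Bounded Size

Given $F$, the likelihood is a sum over the blocks of $G-F$. The weight of a block $B$ is
$$w_F(B)=\sum_{i\in B}\mathsf H(x_i\mid \mathbf x_F)-\mathsf H(\mathbf x_B\mid \mathbf x_F),$$
where $\mathsf H$ denotes entropy under $\hat p$. For an edge, this is the conditional mutual information used in [2]. A triangle takes the place of two edges of a spanning forest, so the spanning tree step becomes a matroid parity step.

> **Algorithm 1: The conditioned cactus algorithm**
>
> **Input:** $\hat p$ and $k$. **Output:** an ML graph in $\mathcal W_k$.
>
> 1. For every $F\subseteq V$ of size $\min(k,n)$:
>    - (a) To each triple $B=\{i<j<l\}\subseteq V\setminus F$, assign the pair $(e_i+e_j,\ e_i+e_l)$. To each $B=\{i,j\}\subseteq V\setminus F$, assign the pair $(e_i+e_j,\ e_B)$. Here the $e_i$ and $e_B$ are distinct unit vectors over $\mathrm{GF}(2)$.
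>    - (b) Find an independent set of pairs of maximum total weight $\sum_B w_F(B)$.
>    - (c) Form $G_F$ by making each selected $B$ a clique and joining each node of $F$ to all other nodes.
> 2. Return the graph $G_F$ with the smallest $d(G_F)$.

**Proposition 1.** *For Gaussian or binary data, Algorithm 1 learns $\mathcal W_k$ exactly, in time $n^k$ times a polynomial in the input length.*

The proof is in Appendix A.

### 4.2 When the Family Is Arbitrary

The next proposition, and especially its third part, is our main technical result.

**Proposition 2.** *Let $\mathcal C$ be a proper minor-closed family. Learning $\mathcal C$ is NP-hard, both for Gaussian and for binary data, in each of the following cases:*

1. *$\mathcal C$ contains $\omega P_3$ but not all forests.*
2. *$\mathcal C$ contains $\omega C_3$ but not all triangular cacti.*
3. *$\mathcal C$ contains $\omega C_4$.*

*This remains true if an additive error $\delta$ in $d(G)$ is allowed, with $1/\delta$ given in unary, and if the eigenvalues of $\hat\Sigma$ lie in $[1/2,3/2]$.*

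The proof is in Appendices B and C. For weak correlations, the likelihood ranks graphs first by a sum of edge weights and then by a sum over triangles, whether or not they are chordal. This turns learning into a combinatorial problem.

The difficulty is that we know almost nothing about $\mathcal C$, so we cannot write down a single gadget for it. Instead, we suppose the combinatorial problem is not hard and use Fact 1 to pass to a minimal subfamily that is not hard and still contains $\omega C_4$. We then show, in turn, that this subfamily is closed under disjoint unions and under attaching leaves, triangles, 4-cycles, and diamonds. A failure at any step would yield a reduction. Finally we show that it is closed under adding a node adjacent to all others, so it contains every graph.

Together the two propositions give the following characterization.

**Theorem 1.** *Assume $\mathrm P\ne\mathrm{NP}$, and fix either Gaussian or binary data. For a minor-closed family $\mathcal C$, the following are equivalent:*

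- *(a) $\mathcal C$ is contained in a proper minor-closed family that can be learned in polynomial time.*
- *(b) $\mathcal C\subseteq\mathcal W_k$ for some $k$.*
- *(c) $tC_4\notin\mathcal C$ for some $t$.*

*Moreover, if $\mathcal C$ itself is proper and can be learned in polynomial time, then for some $k$ either $\mathcal C\subseteq\mathcal F_k$ or $\mathcal W_0\subseteq\mathcal C\subseteq\mathcal W_k$.*

*Proof.* Part 3 of Proposition 2, applied to the larger family, shows that (a) implies (c). Under (c), no member of $\mathcal C$ has $t$ disjoint cycles of length at least four, so Fact 2 gives (b). Proposition 1 shows that (b) implies (a).

For the last statement, if some $tC_3\notin\mathcal C$, then $\mathcal C\subseteq\mathcal F_k$ for some $k$ by Fact 2. Otherwise $\mathcal W_0\subseteq\mathcal C$ by Part 2 of Proposition 2, and (b) gives the other inclusion. ∎

In particular, unless P = NP, every proper minor-closed family that can be learned in polynomial time has bounded tree-width.

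## 5 Examples

**Standard Families.** Learning is NP-hard for planar, outerplanar, and series-parallel graphs. The same holds for graphs of any fixed genus, for $K_t$-minor-free graphs with $t\ge4$, and for tree-width at most $w$ with $w\ge2$. Part 1 of Proposition 2 adds caterpillar forests, star forests, and unions of paths. The binary hardness proof also applies to Ising models (see the remark after Lemma 1). It therefore covers planar Ising models, which are fitted greedily in [18].

**One Feedback Node per Component.** The family $\mathcal F_1$ is tractable. If instead each connected component may have its own feedback node, the family contains $\omega C_4$ and learning is NP-hard.

**Edge Weights Are Not Enough.** The graphs with at most one cycle per component form a matroid, so a greedy algorithm finds a member of maximum edge weight. For maximum degree two, a matching algorithm does the same. Both families contain $\omega C_4$, so ML learning is nevertheless NP-hard.

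## 6 Future Directions

Theorem 1 determines how large a tractable minor-closed family can be. It does not classify every subfamily of $\mathcal W_k$, because restricting a family can make learning harder. Parts 1 and 2 of Proposition 2 settle some of these subfamilies, but not, for example, the graphs with at most one cycle in total. It would also be useful to know which hard families admit approximation schemes, and whether a similar theorem holds for families closed only under subgraphs.

# Appendix

## A Proof of Proposition 1

Adding edges never increases $d$, and a superset of a weak FVS is a weak FVS. So some optimal $G$ has a weak FVS $F$ of size $\min(k,n)$ whose nodes are adjacent to all other nodes. Let $\mathcal B$ be the collection of blocks of $G-F$ with two or three nodes. Since $G$ is chordal, its ML model is [19]
$$q(\mathbf x)=\hat p(\mathbf x_F)\prod_{i\notin F}\hat p(x_i\mid\mathbf x_F)\prod_{B\in\mathcal B}\frac{\hat p(\mathbf x_B\mid\mathbf x_F)}{\prod_{i\in B}\hat p(x_i\mid\mathbf x_F)}.$$
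Hence
$$d(G)=-\mathsf H(\mathbf x)+\mathsf H(\mathbf x_F)+\sum_{i\notin F}\mathsf H(x_i\mid\mathbf x_F)-\sum_{B\in\mathcal B}w_F(B).$$

A collection of pairs from Step 1(a) is independent exactly when the edges represented by its vectors $e_i+e_j$, counted with multiplicity, form a forest. This holds exactly when the incidence graph between nodes and selected sets is a forest, that is, when the selected sets are the blocks of a triangular cactus. So Step 1(b) minimizes $d$ for the given $F$, and Step 2 minimizes it over $F$.

It remains to handle the real weights. For Gaussian data, $2w_F(B)$ and $2d(G_F)$ are logarithms of rationals of polynomial bit length. For $N$ binary samples, the same is true of $Nw_F(B)$ and $Nd(G_F)$. Distinct objective values therefore differ by at least $2^{-\mathrm{poly}}$. Rounding to polynomially many bits preserves all strict comparisons, and Fact 3 applies. ∎

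## B From Likelihoods to Subgraphs

Let $u$ denote $\mathcal N(0,I)$ in the Gaussian case and the uniform distribution in the binary case.

**Lemma 1.** *Let $A$ be symmetric with zero diagonal, and suppose $\alpha=\sum_{i<j}|A_{ij}|\le1/4$. Suppose that either $\hat p=\mathcal N(0,I+A)$, or $\hat p$ is binary and agrees on every clique of $G$ with $u(\mathbf x)(1+\sum_{i<j}A_{ij}x_ix_j)$. Then*
$$d(G)=D_{\rm KL}(\hat p\|u)-\frac12\sum_{ij\in E(G)}A_{ij}^2+\sum_{\text{triangles }ijl\text{ of }G}A_{ij}A_{jl}A_{il}+\mathcal O(\alpha^4),$$
*where the implied constant is absolute.*

*Proof.* Write $d(G)=D_{\rm KL}(\hat p\|u)-g$, where $g=\sup_q\mathbb E_{\hat p}\log(q/u)$.

In the Gaussian case, let $A_G$ agree with $A$ on the edges of $G$ and vanish elsewhere. For a model on $G$ with precision matrix $J$,
$$2\,\mathbb E_{\hat p}\log(q/u)=\log\det J-\operatorname{tr}\big(J(I+A_G)\big)+n.$$
Taking $J=I-A_G$ gives a lower bound on $g$, and maximizing over all $J\succ0$ gives an upper bound:
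$$\log\det(I-A_G)+\operatorname{tr}A_G^2\ \le\ 2g\ \le\ -\log\det(I+A_G).$$
Since $\|A_G\|_F\le\sqrt2\alpha$, both sides equal $\frac12\operatorname{tr}A_G^2-\frac13\operatorname{tr}A_G^3+\mathcal O(\alpha^4)$. The two traces are twice the edge sum and six times the triangle sum, which proves the claim.

In the binary case, let $f=\sum_{ij\in E(G)}A_{ij}x_ix_j$, so that $|f|\le\alpha$. The distributions $\hat p$ and $u(1+f)$ have the same marginals on the cliques of $G$. Taking $q\propto e^f$ gives a lower bound, and Gibbs' inequality gives an upper bound:
$$\mathbb E_uf^2-\log\mathbb E_ue^f\ \le\ g\ \le\ \mathbb E_u[(1+f)\log(1+f)].$$
Both sides equal $\frac12\mathbb E_uf^2-\frac16\mathbb E_uf^3+\mathcal O(\alpha^4)$. Here $\mathbb E_uf^2$ is the edge sum and $\mathbb E_uf^3$ is six times the triangle sum. ∎

The model $q\propto e^f$ is an Ising model, so the lemma also holds when only Ising models are allowed.

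We now define the *subgraph problem* for a family $\mathcal C$. An instance has a graph $\Gamma$ whose edges are either *forced* or *optional*. Optional edges have positive integer weights, written in unary. A *solution* is a spanning subgraph of $\Gamma$ that contains all forced edges and belongs to $\mathcal C$. Its weight $w(G)$ is the total weight of its optional edges. There are two types of instance.

- A *weighted instance* asks whether some solution has $w(G)\ge W$.
- A *triangle instance* asks whether some solution has $(w(G),\tau(G))\ge(W,\tau_0)$ in lexicographic order, where $\tau(G)$ counts the triangles of $G$ made of optional edges. We require that all weights equal 1, that no triangle of $\Gamma$ have exactly one forced edge, and that every optional edge lie in the same number $\lambda$ of triangles with two forced edges.

We call $\mathcal C$ *hard* if its subgraph problem is NP-hard.

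**Lemma 2.** *If a proper minor-closed family is hard, then learning it is NP-hard in the sense of Proposition 2.*

*Proof.* Given an instance, let $S$ be one plus the total optional weight, and let $L=4S$. Put $b_e=\lfloor L\sqrt{w_e}\rfloor$ on optional edges, $b_e=LS$ on forced edges, and $b_e=0$ off $\Gamma$. Let $\beta=\sum_e b_e$, which we may assume is positive. Let $\varepsilon=1/(K\beta^4)$ for a large absolute integer constant $K$, and set $A_e=-\varepsilon b_e$. Then $\alpha\le1/K$.

For Gaussian data take $\hat\Sigma=I+A$, whose eigenvalues lie in $[1-\alpha,1+\alpha]$.

For binary data, note that the cliques of graphs in $\mathcal C$ have size at most a constant $\kappa$. Let $\nu$ be a $\kappa$-wise independent uniform distribution given by a list of size $n^{\mathcal O(\kappa)}$ [20]. For $e=ij$, obtain $\nu_e$ from $\nu$ by overwriting $x_j$ with $-x_i$. On any $\kappa$ coordinates, $\nu_e$ agrees with $u(\mathbf x)(1-x_ix_j)$. So
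$$\hat p=(1-\alpha)\nu+\sum_e|A_e|\,\nu_e$$
satisfies the hypothesis of Lemma 1 for every $G\in\mathcal C$. Since $1/\varepsilon$ is a polynomially bounded integer, $\hat p$ is the empirical distribution of a list of polynomial length.

Let $s_2(G)$ be the sum of $b_e^2$ over the edges of $G$. Let $s_3(G)$ be the sum, over the triangles of $G$, of the product of their three values $b_e$. Both are integers, and $0\le s_3\le\beta^3$. Lemma 1 gives
$$d(G)=\text{const}-\tfrac12\varepsilon^2s_2(G)-\varepsilon^3s_3(G)+\mathcal O(\varepsilon^3/K).$$
Hence any $G\in\mathcal C$ within $\delta=\varepsilon^3/2$ of the optimum maximizes $(s_2,s_3)$ lexicographically. So does $G\cap\Gamma$, which is also in $\mathcal C$.

One forced edge contributes more to $s_2$ than all optional edges together. Thus $G\cap\Gamma$ is a solution whenever a solution exists. The optional edges of a solution of weight $w$ contribute between $L^2w-L^2/2$ and $L^2w$ to $s_2$, so $G\cap\Gamma$ has maximum weight. In a triangle instance, solutions satisfy
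$$s_2=\text{const}+L^2w,\qquad s_3=\text{const}+\lambda L^3S^2w+L^3\tau,$$
so $G\cap\Gamma$ maximizes $(w,\tau)$. In either case it decides the instance. ∎

## C Proof of Proposition 2

### C.1 Preliminaries

By Lemma 2, it suffices to show that the families in Proposition 2 are hard. All families below are minor-closed. The gadgets depend on the family but not on the instance, so each reduction runs in polynomial time.

We reduce from set cover, partition into triangles, Hamiltonian path with given ends, and exact cover by $s$-sets for fixed $s\ge3$ [21]. The last follows from 3-dimensional matching by duplicating a coordinate. We also use SAT with at most three occurrences per variable [22]. After the usual simplifications and renaming, each variable occurs once negatively and at most twice positively, in different clauses.

Let $R$ be a connected rooted graph. To *attach* $R$ at a node is to identify that node with the root of a new copy of $R$. Let $G\circ R$ be the result of attaching $R$ at every node of $G$. Let $K_1+G$ be $G$ together with a new node adjacent to all others. For a graph $B$, define the *derived families*
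$$\mathcal C_B=\{G:B\sqcup G\in\mathcal C\},\qquad \mathcal C^R=\{G:G\circ R\in\mathcal C\},\qquad \mathcal C^+=\{G:K_1+G\in\mathcal C\}.$$
Each is a minor-closed subfamily of $\mathcal C$.

If a derived family is hard, then so is $\mathcal C$: apply the same operation to $\Gamma$ and declare all new edges forced. Triangle instances remain triangle instances, with $\lambda$ increased by one in the third case.

Call $\mathcal D$ *$H$-minimal* if it is minimal under inclusion among the families that contain $\omega H$ and are not hard. By Fact 1, every family that contains $\omega H$ and is not hard has an $H$-minimal subfamily.

**Lemma 3.** *Let $\mathcal D$ be $H$-minimal. Every family derived from $\mathcal D$ that contains $\omega H$ equals $\mathcal D$. Moreover, $\mathcal D$ is closed under disjoint unions.*

*Proof.* Derived families of $\mathcal D$ are not hard, so the first claim follows from minimality. In particular $\mathcal D_H=\mathcal D$. Thus $B\sqcup tH\in\mathcal D$ for all $B\in\mathcal D$ and all $t$. This says that $\mathcal D_B\supseteq\omega H$, so $\mathcal D_B=\mathcal D$. ∎

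### C.2 Lemmas

Throughout this subsection, $\mathcal D$ is closed under disjoint unions.

Let $Q$ be a fixed graph with forced edges and weighted optional edges. Its *states* are its maximum-weight solutions in $\mathcal D$. A *port* is a set of one or two nodes. To *serve* a port is to add a new node adjacent to exactly those nodes. We call $Q$ a *switch* if it has ports $\Pi_0,\Pi_1,\Pi_2$, not necessarily distinct, with these properties:

- **(S1)** Some state stays in $\mathcal D$ when $\Pi_0$ is served. Some state stays in $\mathcal D$ when both $\Pi_1$ and $\Pi_2$ are served.
- **(S2)** No state stays in $\mathcal D$ when $\Pi_0$ and one of $\Pi_1,\Pi_2$ are served.
- **(S3)** No graph formed from two disjoint states and a new node adjacent to one port node of each belongs to $\mathcal D$.

**Lemma 4.** *If $\mathcal D$ has a switch, then it is hard.*

*Proof.* Given a SAT instance, take a copy of $Q$ for each variable and a node for each clause. Assign $\Pi_0$ to the negative occurrence of the variable and $\Pi_1,\Pi_2$ to its positive occurrences. Join each clause node to the port $\Pi$ of each of its literals by optional edges of weight $2/|\Pi|$. Multiply the weights inside the copies by an integer exceeding the total weight of the clause edges.

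A disjoint union of states and isolated clause nodes is a solution. Therefore every maximum-weight solution induces a state on each copy. By (S3), each clause node is then adjacent to at most one copy. It collects weight at most 2, with equality exactly when it serves a port.

If every clause node collects 2, then (S2) shows that the served literals are consistent, so the formula is satisfiable. Conversely, given a satisfying assignment, let each clause node serve the port of one true literal. By (S1) and closure under unions, the states can be chosen so that this is a solution. ∎

The *cycle rank* of a connected graph is $|E|-|V|+1$. For $r\in\{3,4\}$, let $\mathcal G_r$ be the set of connected members of $\mathcal D$ with no cycle shorter than $r$. Let $c_r$ be the supremum of their cycle ranks.

**Lemma 5.** *The family $\mathcal D$ is hard in each of these cases:*

- *(a) $c_3=1$.*
- *(b) $2\le c_r<\infty$ for $r=3$ or $r=4$.*
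- *(c) $P_3\in\mathcal D$, and $\mathcal D$ has finitely many connected members.*

*Proof.* In case (a), we have $C_3\in\mathcal D$, and each component of a member has at most one cycle. A member on $n$ nodes thus has at most $n$ edges, and its triangles are disjoint. Consider a triangle instance with no forced edges and target $(n,n/3)$. Its answer is yes exactly when $\Gamma$ has a partition into triangles.

In case (c), put $r=3$. In cases (b) and (c), the ratio $|E|/|V|$ attains a maximum $\mu$ on $\mathcal G_r$, there are finitely many maximizers, and each has at least three nodes. In case (b), this holds because some ratio exceeds 1, while every ratio is at most $1+(c_r-1)/|V|$.

Call the maximizers *dense*. Let $X$ be a dense graph with the fewest nodes, say $s$, and let $X'$ be one with the most. Choose a node $v$ such that $Y=X'-v$ is connected.

Given an instance of exact cover by $s$-sets with $sq$ elements, build $\Gamma$ from:

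- a node for each element $a$;
- for each set $S$, a copy $X_S$ of $X$ with nodes labeled $(S,a)$ for $a\in S$;
- for each incidence $a\in S$, a forced copy $Y_{S,a}$ of $Y$, with both $a$ and $(S,a)$ joined to the former neighbors of $v$ in this copy.

Every triangle of $\Gamma$ lies in a copy of $X$ or $X'$, so $\Gamma$ has no cycle shorter than $r$. Hence a solution has at most $\mu|V(\Gamma)|$ edges, with equality exactly when all its components are dense.

All edges outside the copies of $Y$ are optional. Give weight $M-1$ to the edges of the $X_S$ and weight $M$ to the others, where $M>|E(\Gamma)|+q|E(X)|$. A weight threshold then expresses the following condition: *all components are dense, and at most $q|E(X)|$ edges of the $X_S$ are used.*

An exact cover gives such a solution. For each $S$ in the cover, keep $X_S$ and join each $a\in S$ to $Y_{S,a}$. For every other $S$, join each $(S,a)$ to $Y_{S,a}$.

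Conversely, consider such a solution. By the choice of $X'$, a component containing a copy of $Y$ has at most one further node. Each element $a$ must be joined to some $Y_{S,a}$, because a single node is not dense. The component of $(S,a)$ then contains no copy of $Y$, so it lies inside $X_S$. By the choice of $X$, it equals $X_S$. Thus the sets $S$ for which $X_S$ is kept whole cover all elements. There are at most $q$ of them, so they form an exact cover. ∎

For a graph with some nodes marked, we consider two kinds of *decoration*. The first attaches a fixed rooted graph $R$ at each marked node. The second adds one new node adjacent to all marked nodes. Fix either kind, and call a marked graph *allowed* if its decoration belongs to $\mathcal D$.

**Lemma 6.** *Let $\ell\in\{3,4\}$. Suppose that $\mathcal D$ is not hard, that $C_\ell\in\mathcal D$, and that every fully marked forest is allowed. Then the fully marked graph $tC_\ell$ is allowed for every $t$.*

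*Proof.* Being allowed is preserved by deletion and by unmarking. It is also preserved by contraction, where the merged node is marked if either end was.

Let $Z_i$ be $C_\ell$ with nodes $1,\dots,i$ marked. Call $i$ *good* if $T\sqcup tZ_i$ is allowed for every fully marked forest $T$ and every $t$. By closure under unions, 0 is good. Suppose that $\ell$ is not, and choose $i$ good with $i+1$ not good.

There is a largest $s\ge0$ such that $sZ_{i+1}\sqcup T\sqcup tZ_i$ is allowed for all $T$ and $t$. Choose $T_0,t_0$ witnessing failure for $s+1$, and put $B=sZ_{i+1}\sqcup T_0\sqcup t_0Z_i$. Then
$$B\sqcup T\sqcup tZ_i\text{ is always allowed, whereas }B\sqcup Z_{i+1}\text{ is not.}\tag{1}$$

Take a set cover instance with $q\ge1$ elements, $m$ sets, and budget $p_0\le m$. Add one further element that belongs to every set, and put $M=m+1$. Build a marked graph from:

- a forced copy of $B$;
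- for each element, a forced, fully marked star with one leaf for each set containing it;
- for each set, a copy of $Z_i$ with one optional edge of weight $M+1$ and all other edges forced;
- for each incidence, an optional *link* of weight $M$ from node $i+1$ of the set's cycle to the corresponding leaf.

Let $\Gamma$ be its decoration, with all decoration edges forced.

In a solution, a set that uses a link must omit its optional cycle edge. Otherwise, contracting the link would produce $Z_{i+1}$, contrary to (1). Also, the links form a forest on the elements and sets. Indeed, a cycle of links would pass through at least two stars, and hence through six marked nodes, again producing $Z_{i+1}$.

Suppose that $p$ sets use links, and that the links divide the $q+1$ elements into $\gamma$ connected classes. The weight is then at most
$$M(q+1+p-\gamma)+(M+1)(m-p)=M(q+1-\gamma)+(M+1)m-p.$$
Reaching $Mq+(M+1)m-p_0$ forces $\gamma=1$ and $p\le p_0$, which gives a cover within the budget.

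Conversely, given such a cover, open the cycles of its sets and connect these sets and all elements by a tree of links. Keep the other cycles closed. By (1) this is a solution, and it reaches the threshold. So $\mathcal D$ is hard, a contradiction. ∎

### C.3 Proof of Part 1

We show that a $P_3$-minimal family $\mathcal D$ contains all forests. Call $P_3\circ K_2$ the *comb*. It consists of three paths of lengths 1, 2, 2 leaving one node.

If the comb is in $\mathcal D$, then $\mathcal D^{K_2}=\mathcal D$ by Lemma 3. In that case $\mathcal D$ is closed under adding leaves, so it contains all forests. Suppose instead that the comb is not in $\mathcal D$. We show that $\mathcal D$ is hard, which is a contradiction.

Let $S(a,b)$ denote an edge with $a$ leaves attached at one end and $b$ at the other.

**Case 1: $S(2,3)\in\mathcal D$.** Let $Q$ have forced edges $zu,zv,zy$ and optional edges $uu',vv'$ of weight 1. Taking both optional edges gives the comb, so the states contain exactly one. Put $\Pi_0=\{u\}$ and $\Pi_1=\Pi_2=\{v\}$.

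Property (S1) holds because $S(2,3)\in\mathcal D$. Serving both $u$ and $v$ creates a comb centered at $z$, which gives (S2). For (S3), assume by symmetry that the first state contains $uu'$. The new node supplies an outgoing path of length two. If this path starts at $v$, there is a comb centered at $z$. If it starts at $u$, there is a comb centered at $u$. So Lemma 4 applies.

**Case 2: $S(2,3)\notin\mathcal D$, and all stars are in $\mathcal D$.** Let $j\in\{0,1\}$ be largest such that $S(j,m)\in\mathcal D$ for all $m$. Choose $m\ge1$ with $S(j+1,m)\notin\mathcal D$. Let $Q$ be a forced edge $uv$ with $2m$ optional leaves of weight 1 at each end, and use the same ports as in Case 1.

A solution with more than $j$ leaves at both ends has fewer than $m$ at each. So the states have $2m$ leaves at one end and $j$ at the other. The end with $2m$ leaves can be served twice, and the other end cannot be served at all. This gives (S1) and (S2). Two joined states contain $S(2m,2m)$ as a minor, which gives (S3).

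**Case 3: the degrees in $\mathcal D$ are bounded.** A tree with three nodes of degree at least three contains a comb, centered at their median. So no connected member has three such nodes with disjoint closed neighborhoods, since their stars would extend to a spanning tree. As the degrees are bounded, a connected member has boundedly many nodes of degree at least three. Hence $c_3<\infty$.

By Lemma 5, we may assume that $c_3=0$ and that connected members have unbounded size. Then $\mathcal D$ consists of forests and contains all paths.

Given a graph with two specified nodes, make its edges optional with weight 1, and attach a forced path of length two at each specified node. A weight threshold asks for a solution that is a spanning tree. Such a tree must equal the path between the two new tips, because any edge leaving that path creates a comb. So it exists exactly when the original graph has a Hamiltonian path between the specified nodes. ∎

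### C.4 Proof of Parts 2 and 3

Let $\ell\in\{3,4\}$, and let $\mathcal D$ be $C_\ell$-minimal. Call a connected rooted graph *free* if attaching it at any node of any member of $\mathcal D$ gives a member of $\mathcal D$.

**Lemma 7.** *If $P_3\circ R\in\mathcal D$, then $R$ is free. In particular, all trees are free.*

*Proof.* The family $\mathcal D^R$ is not hard and contains $\omega P_3$. By Part 1 it contains all forests. By Lemma 6 it contains $\omega C_\ell$, so by Lemma 3 it equals $\mathcal D$. Thus $G\circ R\in\mathcal D$ for every $G\in\mathcal D$, and $R$ is free.

For the second claim, $\mathcal D$ itself contains all forests by Part 1. ∎

**Lemma 8.** *The cycle $C_r$ is free for $3\le r\le\ell$.*

*Proof.* Take the least $r$ for which this fails. Call a cycle *long* if its length is at least $r$. By Lemma 7, $P_3\circ C_r\notin\mathcal D$. This has the following consequence:

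> $(\ast)$ No member contains three disjoint connected subgraphs, each with a long cycle, together with a connected subgraph that meets each of them in exactly one node.

Indeed, each of the three subgraphs could be reduced to a $C_r$ through its meeting node, and the fourth to a path on those three nodes.

We have $c_r\ge1$ because $C_r\in\mathcal D$. By Lemma 5, either $c_r=\infty$, or $r=4$ and $c_4=1$. In each case we construct a switch, which contradicts Lemma 4.

An *eared tree* is a tree together with additional nodes called *ears*. Each ear is adjacent to exactly two tree nodes, at distance at least $r-2$ in the tree. Thus each ear closes a long cycle. A graph has *type* $(\dagger)$ if it consists of a long cycle and a disjoint eared tree with three ears, joined by one edge from a cycle node $z$ to a tree node $\rho$.

Cases 1 and 2 use a common construction. Given an eared tree with $M+2$ ears, take two copies and delete the same two ears from each. Let $\Pi_0$ be the neighborhood of a deleted ear in the first copy. Let $\Pi_1,\Pi_2$ be the neighborhoods of the deleted ears in the second copy. At each remaining ear, make one edge optional with weight 1. Force all other edges. In a solution, call a copy *active* if it uses an optional edge. An inactive copy is a tree.

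**Case 1: some member has type $(\dagger)$.** Apply the construction to its eared tree, with $M=1$. Join both copies of $\rho$ by forced edges to the node $z$ of a single forced copy of its long cycle.

By $(\ast)$, the two copies cannot both contain a long cycle. Since trees are free, the states are the solutions with exactly one active copy. The ports of the active copy can all be served, and those of the inactive copy cannot. This gives (S1) and (S2).

Each state has two disjoint long cycles. So (S3) holds if no connected member has four disjoint long cycles.

Suppose that some connected member does have four. We use it to choose a particular graph of type $(\dagger)$. Take a minimal connected subgraph containing the four cycles. Contracting the cycles gives a tree whose leaves are cycles, and by $(\ast)$ this tree has only two leaves. The cycles therefore form a chain $C^1,C^2,C^3,C^4$ joined by paths, and each meets the paths in at most two nodes.

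In each of $C^2,C^3,C^4$, declare a node off these paths to be an ear. This gives a graph of type $(\dagger)$ with long cycle $C^1$. In the construction, delete the ears on $C^2$ and $C^3$. Each of the two cycles of a state then meets the rest of the state in one node and contains no port node. Two joined states violate $(\ast)$, so (S3) holds.

**Case 2: no member has type $(\dagger)$, and $c_r=\infty$.** The chain argument above shows that no connected member has four disjoint long cycles. We claim that $\mathcal D$ contains an eared tree with seven ears.

Take $G\in\mathcal G_r$ of sufficiently large cycle rank, and delete leaves until its minimum degree is at least two. All its cycles are long, so it has an FVS of bounded size by Fact 2. The cycle rank is at most the sum of the degrees of the FVS nodes. Hence we may assume that some node $h$ has degree as large as we like.

A component of $G-h$ with only one edge to $h$ contains a cycle, so there are at most three such components. If seven components each have at least two edges to $h$, we obtain seven long cycles meeting only at $h$. Their union is an eared tree with seven ears.

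Otherwise, one component contains as many neighbors of $h$ as we like. Contract it onto those neighbors. The resulting large connected graph has a node of degree at least 8 or a path on 21 nodes. Together with $h$, the former gives $K_{2,8}$, and the latter gives seven 4-cycles meeting only at $h$. Each is an eared tree with seven ears, which proves the claim.

Apply the construction with $M=5$, and join the two copies by a forced edge between tree nodes. Since type $(\dagger)$ is excluded, no member contains an eared tree with three ears that is joined, by a path from a tree node, to a disjoint long cycle. So if both copies are active, each uses at most two optional edges.

Since trees are free, the states use all five optional edges of one copy and none of the other, and (S1) holds. Serving a port of the inactive copy produces a minor of type $(\dagger)$, and so does joining two states. This gives (S2) and (S3).

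**Case 3: $r=4$ and $c_4=1$.** By the choice of $r$, triangles are free, so all connected triangular cacti are free. Two disjoint long cycles and a path between them form a triangle-free graph of cycle rank two, which is excluded. Hence (S3) holds whenever every state is connected and has a long cycle.

We regard an edge as the port formed by its ends. The *sun* is a triangle with all three edges served.

Suppose first that the sun is in $\mathcal D$. Let $Q$ consist of the forced edges $ab,ac,bc,ad,bd$, and put
$$\Pi_0=\{a,d\},\qquad\Pi_1=\{a,c\},\qquad\Pi_2=\{b,c\}.$$
Serving $\Pi_1$ and $\Pi_2$ gives the sun, and serving $\Pi_0$ gives a subgraph of it. So (S1) holds. Serving $\Pi_0$ and one of $\Pi_1,\Pi_2$ creates internally disjoint paths from $a$ to $b$ of lengths 1, 3, 3. Their union is triangle-free and has cycle rank two, so (S2) holds.

Suppose now that the sun is not in $\mathcal D$. If $C_4$ with one edge served is not in $\mathcal D$, put $Z=C_4$. Otherwise $C_5\in\mathcal D$, and we form $Z$ by serving distinct edges of $C_5$ for as long as we can stay in $\mathcal D$. At most two are served, since three would give the sun as a minor. In both cases the long cycle of $Z$ has three unserved edges, none of which can be served.

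Let $Q$ be two copies of $Z$ joined by a forced edge. In each copy, make the first of these three edges optional with weight 1, and force all other edges. Let $\Pi_0$ be the second edge in the first copy. Let $\Pi_1,\Pi_2$ be the second and third edges in the second copy.

A copy without its optional edge is a connected triangular cactus, and it remains one when its ports are served. The states therefore contain exactly one optional edge. The ports of the copy without that edge can be served, and those of the other copy cannot. This gives (S1) and (S2). ∎

For $\ell=3$, Lemmas 3, 7, and 8 show that $\mathcal D$ contains every triangular cactus. **This proves Part 2.**

From now on let $\ell=4$. Let $\Diamond$ be the diamond $K_1+P_3$, rooted at the added node.

**Lemma 9.** *The graph $\Diamond$ is free.*

*Proof.* Suppose not, so that $P_3\circ\Diamond\notin\mathcal D$. Let $B_j$ consist of a node $z$ joined to the roots of $j$ disjoint copies of $\Diamond$. Since $B_3$ contains $P_3\circ\Diamond$ as a minor, there is a largest $j\in\{0,1,2\}$ with $B_j\in\mathcal D$. Add a leaf $h$ at $z$, and consider attaching a connected graph $G$ at $h$. Two facts hold:

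- (i) If the blocks of $G$ are edges, triangles, and 4-cycles, the result is in $\mathcal D$, by Lemmas 7 and 8.
- (ii) If $G$, possibly after contractions, has three internally disjoint paths from $h$ to another node, the result is not in $\mathcal D$. The three paths reduce to a copy of $\Diamond$ rooted at $h$, which gives $B_{j+1}$.

We reduce from SAT. Force $B_j$ and the edge $zh$. For each variable $x$, add a forced triangle $h,o_x,p_x$ and forced edges $o_xa_x,o_xb_x$. Use the ports
$$\Pi_0=\{a_x,b_x\},\qquad\Pi_1=\{o_x,a_x\},\qquad\Pi_2=\{o_x,b_x\}.$$
Add clause nodes and their optional edges as in Lemma 4.

If a clause node is adjacent to the gadgets of two variables $x$ and $y$, there are three internally disjoint paths from $h$ to $o_x$. They are the edge $ho_x$, the path through $p_x$, and a path through $o_y$ and the clause node. This contradicts (ii). So each clause node collects weight at most 2, with equality exactly when it serves a port.

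If $\Pi_0$ and $\Pi_1$ are both served, there are three internally disjoint paths from $o_x$ to $a_x$. After contracting $ho_x$, this contradicts (ii). The same applies to $\Pi_0$ and $\Pi_2$. Thus, if every clause node collects 2, the formula is satisfiable.

Conversely, given a satisfying assignment, let each clause node serve the port of one true literal. This is a solution by (i). So $\mathcal D$ is hard, a contradiction. ∎

We can now prove Part 3. Suppose that $\mathcal C\supseteq\omega C_4$ is not hard, and let $\mathcal D\subseteq\mathcal C$ be $C_4$-minimal.

By Lemma 9, we may attach $t$ copies of $\Diamond$ at a single node, so $K_1+tP_3\in\mathcal D$ for every $t$. Thus $\mathcal D^+$ contains $\omega P_3$. It is not hard, so by Part 1 it contains all forests. Lemma 6, with the second kind of decoration, then shows that $\mathcal D^+\supseteq\omega C_4$. By Lemma 3, $\mathcal D^+=\mathcal D$.

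Hence $\mathcal D$ is closed under $G\mapsto K_1+G$. It contains every complete graph, and therefore every graph. So $\mathcal C$ is not proper. This proves Part 3 and completes the proof of Proposition 2. ∎
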